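# Exact Distribution-Free Pointwise Rates for Recursive Kernel Estimates of a Hölder Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive estimate $\sum_{i\le n}Y_iK((x-X_i)/h_i)/\sum_{i\le n}K((x-X_i)/h_i)$ is studied for bounded $Y$, a regression that is Hölder of order $\beta\le1$, and an arbitrary distribution $\mu$ of $X\in R^d$. The kernel is bounded, integrable and comparable to a non-negative, non-increasing function of the norm. Conditions on non-random $\{h_n\}$ are found which are necessary and sufficient for a prescribed rate to hold in probability at almost all $(\mu)$ $x$, for all such distributions. For non-decreasing $g_n=o(n)$ and $\int\|x\|^{2\beta}K(x)\,dx<\infty$, some bandwidth sequence gives the rate $(g_n/n)^{\beta/(2\beta+d)}$ if and only if $\sum n^{-1}g_n^{-2\beta/d}<\infty$. If the weight and radial profile of the kernel may also depend on $i$, the best rate is exactly $(\log\log n/n)^{\beta/(2\beta+d)}$. Hence none of these estimates has the distribution-free rate $n^{-\beta/(2\beta+d)}$ of the non-recursive estimate.

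*AMS subject classification:* 62G08, 62G20.

*Key words and phrases:* recursive estimate, kernel regression, rate of convergence, singular design, lower bound.

## 1. INTRODUCTION

Suppose that $(X_1,Y_1),(X_2,Y_2),\dots$ are independent copies of $(X,Y)\in R^d\times R$, and that $X$ has distribution $\mu$. We estimate $m(x)=E\{Y|X=x\}$ by

$$\hat m_n(x)=\frac{\sum_{i=1}^nY_iK((x-X_i)/h_i)}{\sum_{i=1}^nK((x-X_i)/h_i)}$$

and, more generally, by

$$\tilde m_n(x)=\frac{\sum_{i=1}^nY_iK_i(x-X_i)}{\sum_{i=1}^nK_i(x-X_i)}.$$

The bandwidths $h_i>0$ and the kernels are non-random, and $0/0=0$.

The estimate $\hat m_n$ goes back to Devroye and Wagner [3]. Greblicki and Pawlak [4] determined when it is consistent at almost all $(\mu)$ $x$ for every $\mu$. For bounded bandwidths, $\sum h_i^d$ must diverge, and the bandwidths above any fixed level must make up a vanishing share of its partial sums. Walk [13] obtained strong consistency under $E|Y|<\infty$ for suitable kernels and bandwidths. Our question is how far distribution-free consistency can be strengthened to a distribution-free rate.

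Fix $0<\beta\le1$ and put $\alpha=2\beta+d$. Let $\mathcal P$ be the class of distributions of $(X,Y)$ with $Y$ bounded and $m$ Hölder of order $\beta$ on $R^d$. Nothing is assumed about $\mu$. Given positive $r_n\to0$, we say that an estimate $m_n$ *attains* $r_n$ if, for each distribution in $\mathcal P$,

$$m_n(x)-m(x)=O_P(r_n)\qquad\text{a.e. }(\mu).$$

No uniformity in $x$ or in the distribution is required.

The non-recursive window estimate with bandwidth $n^{-1/\alpha}$ attains $n^{-\beta/\alpha}$. This follows from the lower bound on the mass of small spheres used by Devroye [2]; see Krzyżak and Pawlak [8] for rates of this kind. For recursive estimates, pointwise rates are known when $\mu$ has a smooth density, e.g., Slaoui [11], or regular small-ball probabilities, Amiri *et al.* [1]. In those settings recursion changes only the constants, as it does in density estimation (Hall and Patil [5]). Integrated errors were treated by Krzyżak [7]. We show that for arbitrary $\mu$ the order of the pointwise error changes. We know of no earlier lower bound of this type for $\hat m_n$ or $\tilde m_n$.

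Let $K$ be integrable and comparable to $H(\|x\|)$, with $H$ non-increasing, as in (6) below. Write $s_k=2^{-k}$ and

$$V_n=\sum_{i=1}^n\min(h_i,1)^d,\qquad \Phi_n(s)=\sum_{i=1}^nH(s/h_i),\qquad \mathcal N_k=\mathcal N_k(A)=\{n:Ar_n\le s_k^\beta\}.$$

We prove that $\hat m_n$ attains $r_n$ if and only if

$$\liminf_{n\to\infty}r_n^2V_n>0\tag{1}$$

and, for some $A\ge1$,

$$\sum_{k=0}^\infty p_k<\infty,\qquad\text{where}\quad p_k=\sup_{n\in\mathcal N_k}\frac{s_k^{d+\beta}\Phi_n(s_k)}{r_nV_n}.\tag{2}$$

Neither $\{h_n\}$ nor $\{r_n\}$ need be monotone. We then consider rates

$$r_n=(g_n/n)^{\beta/\alpha},\qquad 1\le g_1\le g_2\le\cdots,\quad g_n=o(n).\tag{3}$$

If $\int\|x\|^{2\beta}K(x)\,dx<\infty$, such a rate is attained by $\hat m_n$ for some $\{h_n\}$ exactly when

$$\sum_{n=1}^\infty\frac1{n\,g_n^{2\beta/d}}<\infty.\tag{4}$$

For $d=\beta=1$, for instance, no bandwidths give $n^{-1/3}(\log n)^{1/6}$, and the usual $h_n=n^{-1/3}$ does not even give $n^{-1/3}(\log n)^{1/2}$. Weighting the observations reduces the loss but cannot remove it: the rate (3) is attained by $\tilde m_n$, for some kernels satisfying (6), exactly when

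$$\liminf_{n\to\infty}g_n/\log\log n>0.\tag{5}$$

In each case, if the condition fails, our proof gives one fixed distribution in $\mathcal P$ for which the rate fails at almost every $x$.

Informally, the loss arises as follows. Let $h_i=i^{-1/\alpha}$, and let $x$ lie in a cube of side $s$ and small mass $\lambda$, at a distance of about $s$ from a heavy set. About $s^{-\alpha}$ early observations from the heavy set enter the estimate and stay in it. Observations from the cube catch up only when $h_n^\beta\approx\lambda^{1/2}s^\beta$, and until then the bias is of order $s^\beta$. Since $\sum1/k=\infty$, a singular measure can put almost every $x$ in this position infinitely often, with $s=2^{-k}$ and $\lambda\le1/k$.

## 2. LEMMAS

The norm is $l_2$ or $l_\infty$, and $S_\rho(x)=\{y:\|y-x\|<\rho\}$. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. All kernels are Borel and satisfy

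$$c_1H_i(\|x\|)\le K_i(x)\le c_2H_i(\|x\|),\tag{6}$$

where $c_1,c_2>0$ do not depend on $i$, and $H_i\ge0$ is non-increasing on $[0,\infty)$ with $0<H_i(0+)=H_i(0)<\infty$. For $\hat m_n$ we require (6) of $K$ and a single function $H$, and put $H_i(t)=H(t/h_i)$.

Replacing $H_i$ by $\min(H_i,H_i(0)/2)$, we may assume that each $H_i$ is constant near zero. For $\hat m_n$ we may also assume $H=1$ on $[0,1]$, after rescaling $K$, $H$ and $\{h_n\}$. These changes affect neither the estimate nor conditions (1) and (2).

Put $f_\rho(x)=\mu(S_\rho(x))/\rho^d$. The upper bounds rest on the first lemma.

**LEMMA 1.** *Let $p_k\ge0$ and $\sum p_k<\infty$. For almost all $(\mu)$ $x$ there is $C(x)<\infty$ such that*

$$1+\sum_{k=0}^lp_kf_{2s_k}(x)\le C(x)f_\rho(x)\qquad\text{for all }l\ge0,\ 0<\rho\le s_l.$$

*Proof.* Let $\nu$ have Lebesgue density $1+\sum_kp_kf_{3s_k}$. By Fubini's theorem, $\int f_s(y)\,dy$ is the volume of $S_1(0)$, so $\nu$ is finite on bounded sets. If $y\in S_\rho(x)$ and $k\le l$, then $S_{3s_k}(y)\supset S_{2s_k}(x)$. Hence the left side is at most $C\nu(S_\rho(x))/\rho^d$.

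By the differentiation theorem for Radon measures ([9, Theorem 2.12]; [14, Chap. 10] for cubes), $\nu(S_\rho(x))/\mu(S_\rho(x))$ has a finite limit as $\rho\to0$ a.e. $(\mu)$. At such a point the ratio is bounded on $(0,1]$. ∎

For the lower bounds, let $\rho_i(t)$, $t>0$, be the length of $\{\rho\ge0:H_i(\rho)>t\}$. Define

$$\Lambda_{n,k}(t)=\sum_{i=1}^n\min(\rho_i(t),s_k)^d,\qquad T_{n,k}(u)=\int_0^\infty(\Lambda_{n,k}(t)-u)^+dt,$$

$$M_{n,k}(t)=\#\{i\le n:H_i(s_k)>t\},\qquad a_{n,k}=s_k^d\int_0^\infty(M_{n,k}(t)-k)^+dt.$$

Thus $T_{n,k}$ measures the weight given to points within distance $s_k$, with rare large weights trimmed off. The number $s_k^{-d}a_{n,k}$ is the sum of $H_1(s_k),\dots,H_n(s_k)$ without its $k$ largest terms.

**LEMMA 2.** *Let $\tilde m_n$ satisfy (6) and attain $r_n$. There exist $A\ge1$, $k_0$ and $C_0$ such that, with $v_{n,k}=T_{n,k}(As_k^d)$,*

$$0<v_{n,k}\le C_0T_{n,k}(s_k^{-2\beta}/A)\qquad\text{for }k\ge k_0,\ n\in\mathcal N_k,\tag{7}$$

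*and*

$$\sum_{k\ge k_0}y_k<\infty,\qquad\text{where}\quad y_k=\sup_{n\in\mathcal N_k}\frac{s_k^\beta a_{n,k}}{r_nv_{n,k}}.\tag{8}$$

The proof, which contains the construction of the examples, is in the Appendix. In Sections 3–5 constants may depend on the estimate, the rate, the distribution, $A$ and $x$, but not on the running indices.

## 3. ATTAINABLE RATES

We begin with a given bandwidth sequence.

**THEOREM 1.** *Let $K$ satisfy (6) and $\int K(x)\,dx<\infty$. Then $\hat m_n$ attains $r_n$ if and only if (1) holds and (2) holds for some $A\ge1$. In that case, for each distribution in $\mathcal P$, also $\hat m_n(x)-m(x)=O(r_n\sqrt{\log\log n})$ almost surely a.e. $(\mu)$.*

*Proof of Theorem 1.* Assume (1) and (2). Enlarging $A$ does not increase $p_k$, so we may suppose that $2^dA^{-1}\sum p_k\le1/2$. The numbers

$$q_l=2^dA^{-1}\sum_{k=0}^l2^{-\beta(l-k)}p_k$$

are then summable and at most $1/2$. If $h_i>s_l$, the least $k\ge0$ with $s_k\le h_i$ satisfies $k\le l$, $\min(h_i,1)\le2s_k$ and $H(s_k/h_i)=1$. Since the sets $\mathcal N_k$ decrease, we have for $n\in\mathcal N_l$

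$$\sum_{i\le n,\ h_i>s_l}\min(h_i,1)^d\le2^d\sum_{k=0}^ls_k^d\Phi_n(s_k)\le q_lV_n.\tag{9}$$

For large $n$ let $l=l(n)$ be the largest index with $n\in\mathcal N_l$, so that $s_l^\beta\asymp r_n$. Fix $x$ as in Lemma 1, and put $W_i=K((x-X_i)/h_i)$ and $D_n=\sum_{i\le n}EW_i$. By Lemma 1 and (9),

$$D_n\ge c_1\sum_{i\le n,\ h_i\le s_l}h_i^df_{h_i}(x)\ge cV_n\Big(1+\sum_{k=0}^lp_kf_{2s_k}(x)\Big).\tag{10}$$

Split the range of $\|X_i-x\|$ into $[0,s_l)$, the intervals $[s_k,2s_k)$ for $1\le k\le l$, and $[1,\infty)$. This gives

$$\sum_{i\le n}E\{|m(X_i)-m(x)|W_i\}\le Cs_l^\beta D_n+C\sum_{k=1}^ls_k^{d+\beta}\Phi_n(s_k)f_{2s_k}(x)+C\Phi_n(1),$$

which is $O(r_nD_n)$ by (2) and (10).

The sums $\sum_{i\le n}(Y_i-m(x))W_i$ and $\sum_{i\le n}W_i$ have independent, uniformly bounded terms and variances $O(D_n)$. By Chebyshev's inequality they differ from their means by $O_P(D_n^{1/2})$. By Kolmogorov's law of the iterated logarithm they do so by $O((D_n\log\log D_n)^{1/2})$ almost surely. (If the variances stay bounded, the centered sum converges.) Their ratio is $\hat m_n(x)-m(x)$, and $cr_n^{-2}\le D_n\le Cn$ by (1) and (10). Both upper bounds follow.

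Conversely, let $\hat m_n$ attain $r_n$, and apply Lemma 2. Here $\rho_i(t)=h_i\rho(t)$, where $\rho\ge1$ on $(0,1)$ and $\rho=0$ on $[1,\infty)$. Integrability of $K$ gives $\int_0^1\rho^d(t)\,dt<\infty$. With $V_{n,k}=\sum_{i\le n}\min(h_i,s_k)^d\le V_n$, we have

$$V_{n,k}\le\Lambda_{n,k}(t)\le\rho^d(t)V_{n,k},\qquad0<t<1.$$

As $k\to\infty$, $\min\mathcal N_k\to\infty$. Hence $s_k^{-d}V_{n,k}\ge\#\{i\le n:h_i\ge s_k\}$ tends to infinity uniformly in $n\in\mathcal N_k$. For large $k$ and $n\in\mathcal N_k$ we therefore have $V_{n,k}/2\le v_{n,k}\le CV_{n,k}$, and (7) yields

$$\frac12\le C_0\int_0^1\Big(\rho^d(t)-\frac{s_k^{-2\beta}}{AV_{n,k}}\Big)^+dt.$$

By dominated convergence, $s_k^{-2\beta}/V_{n,k}$ must be bounded. Taking $k=l(n)$ proves (1).

Since $H\le1$, we have $s_k^d\Phi_n(s_k)\le a_{n,k}+ks_k^d$. By (1), $r_nV_n$ is bounded away from zero. Thus $p_k\le Cy_k+Cks_k^{d+\beta}$ for $k\ge k_1$, say, and these terms are summable by (8). For $k<k_1$, $p_k$ is finite, because $\mathcal N_k\setminus\mathcal N_{k_1}$ is finite and $\Phi_n(s_k)\le\Phi_n(s_{k_1})$. This proves (2). ∎

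## 4. THE BEST BANDWIDTHS

We now optimize over all sequences $\{h_n\}$, monotone or not.

**THEOREM 2.** *Let $K$ be as in Theorem 1 and $r_n$ as in (3). If $\hat m_n$ attains $r_n$ for some $\{h_n\}$, then (4) holds. Conversely, if (4) holds and*

$$\int\|x\|^{2\beta}K(x)\,dx<\infty,\tag{11}$$

*then $r_n$ is attained with $h_n=(ng_n^{2\beta/d})^{-1/\alpha}$.*

The equivalence of weak and strong consistency found in [4] has the following counterpart for rates.

**COROLLARY.** *Let $K$ satisfy (6) and (11), and let $r_n=n^{-\beta/\alpha}\log^\gamma(n+2)$, $\gamma>0$. The following are equivalent:*

(a) *$\hat m_n$ attains $r_n$ for some $\{h_n\}$;*

(b) *the same holds with $O_P(r_n)$ replaced by $O(r_n)$ almost surely;*

(c) *$\gamma>d/(2\alpha)$.*

*With $h_n=n^{-1/\alpha}$, the estimate attains $r_n$ if and only if $\gamma>1/2$.*

*Proof of Theorem 2.* Assume (4) and (11). The proposed bandwidths decrease and are at most 1, so $V_n\ge nh_n^d=r_n^{-2}$, which gives (1). With $A=1$ we have $r_nV_n\ge s_k^{-\beta}$ for $n\in\mathcal N_k$. Hence

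$$\sum_kp_k\le\sum_{i=1}^\infty\sum_ks_k^\alpha H(s_k/h_i)\le C\sum_{i=1}^\infty h_i^\alpha\int_0^\infty t^{\alpha-1}H(t)\,dt<\infty,$$

and Theorem 1 applies.

Now let $r_n$ be attained. Then (1) and (9) hold for a suitable $A$. Put $b=4d+8$, and for an integer $J$ let $G=G_J$ be the value of $g_n$ at $n=2^{bJ}$. Suppose that $J$ is large and $G\le J^{d/\beta}$, and set

$$n_k=\lceil A^{\alpha/\beta}Gs_k^{-\alpha}\rceil,\qquad J\le k\le3J.\tag{12}$$

Then $n_{3J}\le2^{bJ}$. By monotonicity of $g_n$, every $n$ with $n_k\le n\le n_{3J}$ belongs to $\mathcal N_k$.

Let $u_k=s_k^{2\beta}V_{n_k}$. By (1), $u_k\ge c$. For $J\le k\le l\le3J$, inequality (9) gives $V_{n_k}\le q_lV_{n_l}+n_ks_l^d$, and so

$$u_k\le q_l2^{2\beta(l-k)}u_l+CG2^{-d(l-k)}.$$

Taking $l=k$ shows that $u_k\le CG$. Next choose an integer $\tau\ge1$, with $2^{d\tau}\asymp G$, so that for $l=k+\tau$ the last term is at most $u_k/2$. Then $\tau=O(\log J)$ and

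$$q_{k+\tau}\ge cG^{-2\beta/d}\,u_k/u_{k+\tau},\qquad J\le k<2J.$$

The product of these $J$ ratios $u_k/u_{k+\tau}$ telescopes, and is at least $(c/G)^\tau\ge\exp(-C\log^2J)$. The inequality between arithmetic and geometric means now gives

$$\sum_{l=J}^{3J}q_l\ge cJG_J^{-2\beta/d}.$$

If instead $G_J>J^{d/\beta}$, then $JG_J^{-2\beta/d}<1/J$. Since $\sum q_l<\infty$, the sum of $JG_J^{-2\beta/d}$ over $J=1,2,4,\dots$ is finite. The terms of (4) with $2^{bJ}\le n<2^{2bJ}$ add up to at most $CJG_J^{-2\beta/d}$, so (4) holds. ∎

*Proof of the Corollary.* Theorem 2 shows that (a) and (c) are equivalent, and (b) implies (a). Under (c), apply Theorem 2 with an exponent between $d/(2\alpha)$ and $\gamma$. The last assertion of Theorem 1 then gives (b).

For $h_n=n^{-1/\alpha}$ we have $V_n\asymp n^{2\beta/\alpha}$, so (1) holds. For any fixed $A$ and large $k$, the least $n\in\mathcal N_k$ satisfies $n^{\beta/\alpha}\asymp s_k^{-\beta}k^\gamma$. Moreover, $\Phi_n(s_k)\asymp s_k^{-\alpha}$ on $\mathcal N_k$, the upper bound coming from (11). Thus $p_k\asymp k^{-2\gamma}$, and (2) means $\gamma>1/2$. ∎

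## 5. ARBITRARY WEIGHTS AND KERNELS

The estimate $\tilde m_n$ includes the kernels $K_i(x)=w_iK(x/h_i)$ with arbitrary weights $w_i>0$, and so it can discount old observations. Discounting quickly, however, inflates the variance. The next theorem gives the exact compromise.

**THEOREM 3.** *Let $r_n$ be as in (3). Kernels satisfying (6) for which $\tilde m_n$ attains $r_n$ exist if and only if (5) holds.*

*Proof of Theorem 3.* For sufficiency, divide the positive integers into consecutive blocks, the $k$th of length $\lceil s_k^{-\alpha}\log(k+1)\rceil$, $k\ge1$. Let $w_0=1$, and for $i$ in block $k$ put

$$w_i=w_{i-1}\exp(3s_k^\alpha),\qquad K_i(x)=w_iI_{\{\|x\|<s_k\}}.$$

The sum $\Omega_k$ of the weights in block $k$ is of the order of $s_k^{-\alpha}$ times the last of them. Hence $\Omega_k\ge ck^3\Omega_{k-1}$. Lemma 1 with $p_k=(k+1)^{-2}$ gives, a.e. $(\mu)$,

$$\mu(S_{s_{k-1}}(x))\le Ck^2\mu(S_{s_k}(x)),\qquad\mu(S_{s_k}(x))\ge cs_k^d.$$

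The expected weights $\omega_k=\Omega_k\mu(S_{s_k}(x))$ therefore satisfy $\omega_k/\omega_{k-1}\to\infty$, so $\sum_{j\le k}s_j^\beta\omega_j=O(s_k^\beta\omega_k)$.

Let $n$ lie in block $k+1$, and put $W_i=K_i(x-X_i)$ and $D_n=\sum_{i\le n}EW_i\ge\omega_k$. By the last bound, $\sum_{i\le n}(Y_i-m(x))W_i$ has mean $O(s_k^\beta D_n)$. Since $\sum_{i\le n}w_i\ge cw_ns_k^{-\alpha}$, we have $D_n\ge cw_ns_k^{-2\beta}$. The variances of this sum and of $\sum_{i\le n}W_i$ are thus at most $Cw_nD_n=O(s_k^{2\beta}D_n^2)$. The error is $O_P(s_k^\beta)$, and $s_k^\alpha\asymp\log\log n/n$.

For necessity, suppose that $r_n$ is attained but (5) fails. Take $A$ from Lemma 2, and define $G=G_J$ and $n_k$ as in (12). By monotonicity of $g_n$, there is a sequence of integers $J\to\infty$ along which $G=o(\log J)$. We consider large $J$ in that sequence.

Put $v_k=v_{n_k,k}>0$, $a_k=a_{n_k,k}$ and $L=\frac12\log J$. By (8), $\sum_{k=J}^{3J}a_k/v_k\le1$. Hence $[J,3J]$ contains an interval $[k_1,k_2]$ of $\lfloor\sqrt J\rfloor$ integers with

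$$\sum_{k=k_1}^{k_2}a_k/v_k\le e^{-L}.\tag{13}$$

We shall show that (13) forces $v_k$ to grow faster than (7) permits.

Let $\ell\ge0$, $k_1\le k<k_2$, $k+\ell\le k_2$ and $0\le n\le n'\le n_{k+1}$. If $H_i(s_{k+\ell})\le t$, then $\rho_i(t)\le s_{k+\ell}$. Otherwise, when $\ell\ge1$, the least $j>k$ with $H_i(s_j)>t$ satisfies $j\le k+\ell$ and $\min(\rho_i(t),s_k)\le2s_j$. Consequently

$$\Lambda_{n',k}(t)\le\Lambda_{n,k}(t)+2^d\sum_{j=k+1}^{k+\ell}s_j^dM_{n_j,j}(t)+(n'-n)s_{k+\ell}^d,$$

and this is also clear for $\ell=0$. For large $J$,

$$As_k^d+2^d\sum_{j>k}js_j^d\le s_k^{-2\beta}/(2A).$$

Suppose that $n'\ge n_k$ and $n'-n\le2^{d\ell}s_k^{-\alpha}/(2A)$. Subtract $s_k^{-2\beta}/A$ from the bound for $\Lambda_{n',k}$, take positive parts and integrate. Using (7), we obtain

$$v_{n',k}\le C\Big(v_{n,k}+\sum_{j=k+1}^{k+\ell}a_j\Big),\qquad\text{where }v_{0,k}=0.\tag{14}$$

For a suitable integer $\tau\ge1$ with $2^{d\tau}\asymp G$, we may take $\ell=\tau$, $n=0$ and $n'=n_k$. Then

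$$v_k\le C\sum_{j=k+1}^{k+\tau}a_j.\tag{15}$$

For general $\ell$, at most $1+CG2^{-\ell}$ applications of (14) lead from $n_k$ to $n_{k+1}$. Also $v_{k+1}\le C_0v_{n_{k+1},k}$, by (7) and $\Lambda_{n,k+1}\le\Lambda_{n,k}$. Therefore

$$v_{k+1}\le\exp\{C(1+G2^{-\ell})\}\Big(v_k+\sum_{j=k+1}^{k+\ell}a_j\Big).\tag{16}$$

We prove by induction on $\ell=0,\dots,2\tau-1$ that

$$v_{k+1}\le e^{L/(\ell+1)}v_k\qquad\text{for }k_1\le k<k_2-\ell^2.\tag{17}$$

For $\ell=0$ the sum in (16) is empty. For $\ell\ge1$ the preceding case gives $v_j\le e^Lv_k$ for $k<j\le k+\ell$, so by (13) the sum is at most $v_k$. In both cases, as $(\ell+1)2^{-\ell}\le1$,

$$(\ell+1)\log(v_{k+1}/v_k)\le C(\ell+1)(1+G2^{-\ell})\le C(2\tau+G).$$

The constant does not depend on $\ell$, and the right side is $o(L)$. This proves (17).

Since $\tau^2=o(\sqrt J)$, the case $\ell=2\tau-1$ gives $v_j\le e^{L/2}v_{k_1}$ for $k_1<j\le k_1+\tau$. Now (13) and (15) yield $v_{k_1}\le Ce^{-L/2}v_{k_1}$, which is impossible for large $J$. ∎

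## APPENDIX

Here constants depend only on $d,\beta,c_1,c_2$, or on the constants in a stated hypothesis. The Paley–Zygmund inequality shows that a sum $\Sigma$ of independent variables with values in $[0,w]$ satisfies

$$P\{\Sigma\ge E\Sigma/2\}\ge\frac{c}{4(1+c)}\qquad\text{if }E\Sigma\ge cw.\tag{18}$$

The next lemma describes a sum through its summed tail probabilities. This is a standard device; compare Hitczenko and Montgomery-Smith [6].

**LEMMA 3.** *Let $Z_1,\dots,Z_n$ be independent, bounded and non-negative. Let $\sum_iP\{Z_i>t\}\asymp F(t)$ for $t>0$, with $F$ non-increasing. If $N\ge1$ and $\int(F-1)^+\ge2\int(F-N)^+$, then*

$$P\Big\{\Big(\sum Z_i\Big)^2\le CN\sum Z_i^2\Big\}\ge c.$$

*Proof.* Put $t_a=\inf\{t>0:F(t)\le a\}$, $\phi=\min(F,N)$ and $\Theta=\int_0^{t_1}\phi$. The hypothesis gives

$$\int(F-N)^+\le\int[(F-1)^+-(F-N)^+]\le\Theta,$$

so $\int_0^{t_1}F\le2\Theta$. Let $Q=\sum Z_i^2$ and $\kappa=\#\{i:Z_i>t_N\}$. Then

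$$\sum Z_i\le\sum\min(Z_i,t_N)+(\kappa Q)^{1/2},\qquad E\sum\min(Z_i,t_N)\le C\Theta,\qquad E\kappa\le CN.$$

On $(0,t_1)$ we have $1\le\phi\le N$, and so $\Theta^2\le N\int_0^{t_1}2t\phi(t)\,dt$. Hence

$$E\sum\min(Z_i,t_1)^2\ge c\int_0^{t_1}2t\phi(t)\,dt\ge c\max(t_1^2,\Theta^2/N).$$

By (18), $Q\ge c\Theta^2/N$ with probability at least some $c'>0$. By Markov's inequality, $\sum\min(Z_i,t_N)\le C\Theta$ and $\kappa\le CN$ outside an event of probability at most $c'/2$. The three bounds together prove the lemma. ∎

*Proof of Lemma 2.* We use condensation of singularities with random signs, in the spirit of Stein [12].

*Step 1: a family of measures.* Let $\theta=1/(4d)$. A *cluster of size $s$* is a regular grid of equal point masses filling a cube of side $\theta s$, with at least two points on each edge.

Start with a unit mass $\mu_0$ at the origin and $\delta_1=1$. At stage $j$, obtain $\mu_j$ by redistributing the mass of each atom $z$ of $\mu_{j-1}$ within distance $\delta_j$ of $z$. The mass goes to finitely many clusters and possibly to $z$ itself. We require of each new cluster $B$ that:

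* its size $s_B$ is at most $\delta_j$, and its distance from the other new atoms is at least $\theta s_B/2$;
* it is assigned a time $n_B$ and a number $e_B$ with $jr_{n_B}\le e_B\le s_B^\beta$;
* its mesh is smaller than each of the initial intervals on which $H_1,\dots,H_{n_B}$ are constant.

Then let $\delta_{j+1}$ be $1/100$ of the smaller of $\delta_j$ and the least distance between atoms of $\mu_j$.

The $\mu_j$ converge to a probability measure $\mu$ with compact support $\Gamma$. Each point of $\Gamma$ descends from exactly one atom of $\mu_j$ and lies within $2\delta_{j+1}$ of it. From now on a cluster is identified with the set of its descendants. Its distance from the rest of $\Gamma$ is at least $\theta s_B/4$, and the sizes of the clusters containing a given point decrease geometrically.

For $x\in B$ and $i\le n_B$, put $Z_i=H_i(\|x-X_i\|)I_{\{X_i\in B\}}$ and

$$U=\sum_{i\le n_B}Z_i,\qquad Q=\sum_{i\le n_B}Z_i^2,\qquad R=\sum_{i\le n_B}H_i(\|x-X_i\|)I_{\{X_i\notin B\}}.$$

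The set $\{H_i>t\}$ is either empty or longer than the mesh. Counting grid points gives

$$P\{Z_i>t\}\asymp\mu(B)s_B^{-d}\min(\rho_i(t),s_B)^d.\tag{19}$$

*Step 2: a criterion for failure.* Suppose that almost every $x$ lies in infinitely many clusters and that, for all $B$ and $x\in B$,

$$P\{s_B^\beta R+Q^{1/2}\ge ce_BU\}\ge c.\tag{20}$$

We show that the rate $r_n$ then fails a.e. $(\mu)$ for some distribution in $\mathcal P$.

For signs $\varepsilon=(\varepsilon_B)$, define $m_\varepsilon=\sum_B\varepsilon_Bs_B^\beta I_B$ on $\Gamma$. A cluster containing exactly one of two points $x,y$ has $s_B\le4\|x-y\|/\theta$. Summing geometric series shows that $m_\varepsilon$ is Hölder of order $\beta$. It extends to $R^d$ with the same constant, by McShane [10]. Let $Y=m_\varepsilon(X)+\xi$, where $\xi$ is an independent fair sign.

Fix $x\in B$, the points $X_i$, and all the signs in $\varepsilon$ except $\varepsilon_B$, which we take to be fair. The error at time $n_B$ is a constant plus a linear form in the independent signs $\varepsilon_B,\xi_1,\dots,\xi_{n_B}$. By (6), the standard deviation $\sigma$ of this form satisfies

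$$\sigma\ge c\,\frac{s_B^\beta R+Q^{1/2}}{U+R}$$

if $U+R>0$, and $\sigma=s_B^\beta$ otherwise. Since $e_B\le s_B^\beta$, we have $\sigma\ge ce_B$ on the event in (20). The form is symmetric and has fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, the error is at least $\sigma/2$ in absolute value with conditional probability at least $3/32$.

It follows that, of any two sequences $\varepsilon$ differing only at $B$, at least one belongs to

$$\mathcal E_{x,B}=\big\{\varepsilon:P\{|\tilde m_{n_B}(x)-m_\varepsilon(x)|\ge ce_B\}\ge c\big\}.$$

Let $\Pi$ be the law of independent fair signs. For $x$ in infinitely many clusters, let $\mathcal E_x$ be the set of $\varepsilon$ lying in infinitely many $\mathcal E_{x,B}$. For any cylinder set $\mathcal C$, we have $\Pi(\mathcal E_{x,B}\cap\mathcal C)\ge\Pi(\mathcal C)/2$ for all but finitely many $B\ni x$. Thus $\Pi(\mathcal E_x\cap\mathcal C)\ge\Pi(\mathcal C)/2$. This extends to all Borel $\mathcal C$, and taking the complement of $\mathcal E_x$ gives $\Pi(\mathcal E_x)=1$.

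By Fubini's theorem, some $\varepsilon$ belongs to $\mathcal E_x$ for almost all $x$. Since $e_B\ge jr_{n_B}$ at stage $j$, the error is not $O_P(r_n)$ at those points.

*Step 3: proof of (7).* We claim that for every sufficiently large $A$ there is $k_0$ such that

$$T_{n,k}(u)<2T_{n,k}(us_k^{-2\beta})\qquad\text{for }k\ge k_0,\ n\in\mathcal N_k(A),\ As_k^d\le u\le1/A.\tag{21}$$

Suppose not. At stage $j$ we can then choose $A,k,n,u$ violating (21), with $A\ge j$ and $k$ as large as we wish. Write $s=s_k$. Divide the mass $\pi$ of each atom $z$ equally among $\lceil\pi u/s^d\rceil$ clusters of size $s$, centered at the points of $z+s\mathbb Z^d$ nearest to $z$. Set $n_B=n$ and $e_B=s^\beta$.

If $A\ge1/\pi$ for all current atoms, then $\mu(B)\asymp s^d/u$, and each atom produces at most $2/(As^d)$ clusters. These lie within $CA^{-1/d}$ of the atom, so the requirements of Step 1 are met for large $A$ and $k$.

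By (19) and the failure of (21), Lemma 3 applies with $F=\Lambda_{n,k}/u$ and $N=s^{-2\beta}$. It gives $Q^{1/2}\ge cs^\beta U$ with probability at least $c$, and hence (20). Every point of $\Gamma$ lies in a cluster at every stage, so Step 2 gives a contradiction. This proves (21).

Increase $k_0$ so that $As_k^d\le1/A$ for $k\ge k_0$. Starting from $As_k^d$, the map $u\mapsto\min(us_k^{-2\beta},1/A)$ reaches $1/A$ in at most $\lceil d/(2\beta)\rceil$ steps. Apply (21) at each step, and once more at $1/A$. As $T_{n,k}$ is non-increasing, we obtain (7) with $C_0=2^{\lceil d/(2\beta)\rceil+1}$. Positivity follows because (21) is strict. Thus (7) holds for all sufficiently large $A$.

*Step 4: proof of (8).* If $\sum_k\min(y_k,1)<\infty$ for one of these $A$, then (8) follows on increasing $k_0$. Suppose that the series diverges for all of them.

At stage $j$ take such an $A\ge j$, and let $\eta>0$ be a small constant specified below. By divergence, we can find finitely many arbitrarily large indices $k$, times $n(k)\in\mathcal N_k(A)$, and numbers $\lambda_k>0$ with sum 1, such that

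$$\lambda_k\le\frac\eta A\min\Big(1,\ \frac{s_k^\beta a_{n(k),k}}{r_{n(k)}v_{n(k),k}}\Big).\tag{22}$$

We require $k\ge k_0$, $s_k\le\delta_j$, and $k\pi\ge2$ for the mass $\pi$ of every current atom.

For each atom $z$, leave mass $\pi/2$ at $z$ and call its descendants the *core*. For each chosen $k$, place a cluster $B$ of size $s_k$ and mass $\pi\lambda_k/2$ in the cube $z+\theta s_k[2,3]^d$. Set $n_B=n(k)$ and $e_B=Ar_{n(k)}$. The requirements of Step 1 are met. At each stage a point enters a cluster with conditional probability $1/2$, so almost every point does so infinitely often.

Fix such a cluster and $x\in B$, and omit the subscripts $n(k),k$. Let $t_0=\inf\{t>0:\Lambda(t)\le2As^d\}$. On $(0,t_0)$ we have $\Lambda\le2(\Lambda-As^d)$, and so $\int_0^{t_0}\Lambda\le2v$. By (19) and (22),

$$P\{\max_iZ_i>t_0\}\le C\pi\lambda A\le C\eta,$$

$$E\sum_i\min(Z_i,t_0)\le C\pi\lambda s^{-d}v\le C\eta\,\pi s^{\beta-d}a/e_B.$$

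Note that $a>0$ by (22). For a sufficiently small $\eta$, Markov's inequality gives

$$P\{e_BU>\pi s^{\beta-d}a\}\le1/16.$$

Finally, the core lies within distance $s$ of $x$. Let $w$ be the $k$th largest of $H_1(s),\dots,H_{n_B}(s)$. Then

$$R\ge\sum_{i\le n_B}\min(H_i(s),w)I_{\{X_i\in\text{core}\}}.$$

The right side has mean $(\pi/2)(kw+s^{-d}a)\ge w$. By (18), $R\ge\pi s^{-d}a/4$ with probability at least $1/8$. Hence $s^\beta R\ge e_BU/4$ with probability at least $1/16$. This gives (20), and Step 2 again yields a contradiction. Thus (8) holds. ∎
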